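\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dom}{\mathcal{T}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}

\title{A Counting Proof that Stochastic Ranks\\ Identify Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-based goodness-of-fit test compares each observation with $m$
simulations from a candidate distribution. Saad, Freer, Ackerman, and
Mansinghka proved that, on any countable ordered domain and with ties broken
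at random, the rank of the observation is uniform for every $m$ exactly when
the candidate is correct. This paper gives a proof of their theorem that takes
a few lines and uses nothing beyond Chebyshev's inequality. The ranks produced
by one outcome are essentially confined to a window, and counting the integers
in that window bounds the probability of the outcome. The same count gives an
explicit number of simulations beyond which a given alternative has
non-uniform ranks.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We revisit the question of why uniform ranks force two distributions to be
equal. The question arises in goodness-of-fit testing~\cite{saad}, in the
validation of Bayesian computation~\cite{talts,modrak}, in particle
filtering~\cite{elvira}, and in the training of generative
models~\cite{defrutos}.

For discrete distributions the answer is due to Saad, Freer, Ackerman, and
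Mansinghka~\cite[Theorem~3.1]{saad}. Their proof, like the later proofs of
related results that we know, passes from the ranks to a continuous random
variable, shows that this variable is uniform, and then works back to the
distribution of the data.

This paper shows that the round trip can be omitted. Let an observation from
$\bq$ be ranked among $m$ simulations from $\bp$, and fix an outcome $x$. When
the observation equals $x$, its rank very likely falls in a fixed window
holding about a fraction $\bp(x)$ of all ranks. A uniform rank lands in that
window with probability about $\bp(x)$, so $\bq(x)\le\bp(x)$. Two probability
distributions that satisfy this inequality everywhere are equal. The argument
has the following features:

\begin{enumerate}
\item It proves the whole theorem. The domain may be infinite, the order may be
dense, and the supports of $\bp$ and $\bq$ may differ. None of these needs a
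separate case.

\item It needs no lemmas. In particular, it uses no probability integral
transform, generalized inverse, Glivenko--Cantelli theorem, or uniqueness
theorem for moments.

\item It is quantitative. Before the limit is taken, it bounds from below the
departure of the rank from uniformity at each $m$.
\end{enumerate}

Section~\ref{sec:problem} sets up the problem and compares the earlier proofs.
Section~\ref{sec:results} states the results. Section~\ref{sec:examples} works
through two examples, and Section~\ref{sec:applications} derives a sample-size
guarantee. The complete proof of the main theorem is
Appendix~\ref{app:uniform}, which depends only on definition~\eqref{eq:rank}
below.

\section{The Rank-Uniformity Problem}
\label{sec:problem}

Let $\prec$ be a strict total order on a finite or countably infinite set
$\dom$, and let $\bp,\bq$ be probability distributions on $\dom$. For $m\ge1$,
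take mutually independent random variables
\[
X_0\sim\bq,\qquad X_1,\dots,X_m\sim\bp,\qquad
U_0,\dots,U_m\sim\mathsf{Uniform}(0,1).
\]
The \emph{stochastic rank statistic} of~\cite{saad} is
\begin{equation}
\label{eq:rank}
R=\sum_{j=1}^m\bigl(\ind{X_j\prec X_0}+\ind{X_j=X_0,\ U_j<U_0}\bigr).
\end{equation}
We call $R$ \emph{uniform} if it takes each value in $\{0,\dots,m\}$ with
probability $1/(m+1)$.

\begin{problem}
For which pairs $(\bp,\bq)$ is $R$ uniform for every $m\ge1$?
\end{problem}

When $\bp=\bq$, uniformity follows from a classical symmetry argument, which
is used in~\cite{saad} and which we repeat. The work lies in showing that no
other pair qualifies. The proof in~\cite{saad} embeds $\dom$ in the rationals
and builds a distribution function on the lexicographically ordered unit
square. It establishes continuity and intermediate-value properties of this
function, applies a Glivenko--Cantelli theorem, and compares generalized
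inverses. Modr\'ak et al.~\cite[Theorems~2--5]{modrak} treat the more general
setting of simulation-based calibration. They reduce to the case without ties,
pass to a limiting continuous rank, and characterize when that rank is uniform.

The shortest earlier argument we know is for densities on the real line. It is
due to Elvira, M\'iguez, and Djuri\'c~\cite[Section~4.1]{elvira}; see also
de~Frutos et al.~\cite[Theorem~3]{defrutos}. With $F$ the candidate
distribution function and $V=F(X_0)$, it has three steps: (i)~uniform ranks
give $\E V^m=1/(m+1)$ for all $m$; (ii)~a law on $[0,1]$ is determined by its
moments, so $V$ is uniform; and (iii)~the law of $X_0$ is recovered from that
of $V$. Atoms can be accommodated by randomizing the transform, as
in~\cite{ruschendorf}. This route is brief because the analysis is delegated to
step~(ii), the uniqueness theorem for the Hausdorff moment problem. More
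recently, Stein and de~Frutos~\cite{stein} used Bernstein approximation to
recover $f$-divergences from rank distributions, for an atomless candidate and
under regularity assumptions on the density ratio.

Two of our ingredients come from earlier work. The concentration of the
normalized rank, given the observation, also drives the proofs
in~\cite{saad,modrak}. Chebyshev's inequality for binomial variables is the
estimate behind Bernstein's proof of the Weierstrass theorem~\cite{bernstein}
and Feller's treatment of the moment problem~\cite[Chapter~VII]{feller}. The one
estimate we need is therefore already a part of the usual proof of step~(ii).
Our contribution is to apply it to a single outcome and to ask only for a
one-sided bound. This removes steps (i) and (iii) and the rest of step~(ii).

\section{A Counting Argument for Stochastic Ranks}
\label{sec:results}

This section states the main theorem and what else its proof yields. All proofs
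are collected in Appendix~\ref{app:proofs}.

\begin{theorem}[{Saad et al.~\cite[Theorem~3.1]{saad}}]
\label{thm:main}
For any countable totally ordered set $(\dom,\prec)$ and any probability
distributions $\bp,\bq$ on it, $\bp=\bq$ if and only if the rank $R$
in~\eqref{eq:rank} is uniform for every $m\ge1$.
\end{theorem}

The proof rests on one observation. If $X_0=x$, then however the ties are
broken,
\[
\#\{j\ge1: X_j\prec x\}\ \le\ R\ \le\ \#\{j\ge1: X_j\preceq x\}.
\]
The two bounds are binomial counts that do not involve $\bq$, and their means
are $m\bp(x)$ apart.

The outcome $x$ can be replaced by an \emph{interval}, that is, a non-empty set
$I\subseteq\dom$ containing every element that lies between two of its members.
Call a set of consecutive integers in $\{0,\dots,m\}$ a \emph{window}. The next
theorem says that excess mass on an interval reappears as excess mass on a
window.

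\begin{theorem}
\label{thm:window}
For every interval $I$ and every $m\ge1$, there is a window $W$ with
\[
\Prob{R\in W}-\frac{|W|}{m+1}\ \ge\ \bq(I)-\bp(I)-3m^{-1/3}.
\]
\end{theorem}

Saad et al.~\cite[Theorem~3.4]{saad} show by a separate argument that, when
$\bp\ne\bq$, the rank is non-uniform for all $m$ beyond an unspecified
threshold. Theorem~\ref{thm:window} supplies an explicit one.

\begin{corollary}
\label{cor:threshold}
If $\bp\ne\bq$, then some interval $I$ has $\delta:=\bq(I)-\bp(I)>0$. For any
such interval, $R$ is non-uniform whenever $m>27/\delta^3$.
\end{corollary}

\section{Examples}
\label{sec:examples}

The first example shows that a proof of Theorem~\ref{thm:main} must use
arbitrarily large $m$. The second shows the benefit of intervals on a large
domain.

\subsection{No fixed number of simulations suffices}

Fix $m$, and let $\bp$ be uniform on an ordered set with $m+2$ elements. The law
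of $R$ is the image of $\bq$ under a linear map
$\mathbb{R}^{m+2}\to\mathbb{R}^{m+1}$ that preserves the sum of the
coordinates. This map has a kernel vector $v\ne0$, whose coordinates must sum
to zero. For small $\epsilon>0$, the vector $\bq=\bp+\epsilon v$ is then a
distribution other than $\bp$ whose rank is uniform at this $m$.

\subsection{Parity of binary strings}

Following~\cite[Section~4.2]{saad}, let $\bp$ be uniform on $\{0,1\}^k$. Let
$\bq=(1-w)\bp+w\bp_{\rm odd}$, where $0<w\le1$ and $\bp_{\rm odd}$ is uniform on
the strings of odd parity. A single odd string has excess mass only $w2^{-k}$.
If the order compares parities first, however, the odd strings form an interval
with excess mass $w/2$. Some window then has excess mass at least
$w/2-3m^{-1/3}$, whatever the length $k$.

\section{Applications}
\label{sec:applications}

Theorem~\ref{thm:window} gives a finite-sample guarantee for whichever order
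the practitioner has chosen. Let $r_1,\dots,r_n$ be the ranks of $n$
independent observations, each computed from its own $m$ simulations. Given
$\delta>0$, the \emph{window test} rejects the hypothesis $\bp=\bq$ if some
window $W$ contains at least a fraction $|W|/(m+1)+\delta/4$ of these ranks.

\begin{corollary}
\label{cor:test}
Let $m\ge216/\delta^3$. If $\bp=\bq$, the window test rejects with probability
at most $(m+1)^2e^{-n\delta^2/8}$. If $\bq(I)-\bp(I)\ge\delta$ for some interval
$I$, it rejects with probability at least $1-e^{-n\delta^2/8}$.
\end{corollary}

Non-empty initial and final segments of $\dom$ are intervals. The guarantee
therefore applies whenever the cumulative distribution functions of $\bp$ and
$\bq$ differ somewhere by at least $\delta$. This agrees with the numerical
finding in~\cite[Section~4.2]{saad} that orders which separate these functions
more widely give more powerful tests. We do not claim that the dependence of
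$m$ on $\delta$ is optimal.

\section{Conclusion}

Uniform ranks identify a discrete distribution because each outcome $x$ has
only about a fraction $\bp(x)$ of the ranks available to it. Chebyshev's
inequality turns this remark into a complete proof of the theorem of Saad et
al., and the same calculation gives explicit bounds for a finite number of
simulations.

\appendix

\section{Appendix: Proofs}
\label{app:proofs}

\subsection{Uniform ranks characterize equality}
\label{app:uniform}

\begin{theorem}[Theorem~\ref{thm:main}, restated]
The distributions $\bp$ and $\bq$ are equal if and only if the rank $R$
in~\eqref{eq:rank} is uniform for every $m\ge1$.
\end{theorem}

\begin{proof}
\textbf{(Necessity)}
If $\bp=\bq$, the pairs $(X_i,U_i)$ for $0\le i\le m$ are i.i.d.\ and almost
surely distinct. Let $R_i$ be the number of pairs lexicographically below the
$i$th, so that $R_0=R$. The $R_i$ have a common law by symmetry, and almost
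surely they form a permutation of $0,\dots,m$. Hence
$(m+1)\Prob{R=r}=\sum_i\Prob{R_i=r}=1$ for $0\le r\le m$.

\medskip\noindent
\textbf{(Sufficiency)}
Fix $x\in\dom$, and put
\[
A=\sum_{j=1}^m\ind{X_j\prec x},\qquad B=\sum_{j=1}^m\ind{X_j\preceq x}.
\]
These are binomial variables of variance at most $m/4$, and
$\E B-\E A=m\bp(x)$. If $X_0=x$, then $A\le R\le B$. So for every $t>0$,
\begin{align*}
\bq(x)
&\le\Prob{\E A-t\le R\le\E B+t}+\Prob{A<\E A-t}+\Prob{B>\E B+t}\\
&\le\frac{m\bp(x)+2t+1}{m+1}+\frac{m}{4t^2}+\frac{m}{4t^2},
\end{align*}
by uniformity of $R$ and Chebyshev's inequality. Taking $t=m^{2/3}$ and letting
$m\to\infty$ gives $\bq(x)\le\bp(x)$. This holds for every $x$, and both sides
sum to $1$, so $\bp=\bq$.
\end{proof}

\begin{remark}
The sufficiency argument never mentions the $U_i$. It therefore holds for every
rule for breaking ties.
\end{remark}

\subsection{An explicit bound for each $m$}

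This subsection and the next prove the additional results. Neither is used in
the proof above.

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Let $A$ count the $j\in\{1,\dots,m\}$ for which $X_j$ strictly precedes every
element of $I$, and let $B=A+\sum_{j=1}^m\ind{X_j\in I}$. Both are binomial with
$m$ trials, and $\E B-\E A=m\bp(I)$. Suppose $X_0\in I$. Every $X_j$ counted by
$A$ precedes $X_0$. Because $I$ is an interval, every $X_j\preceq X_0$ is
counted by $B$. Thus $A\le R\le B$.

Put $t=m^{2/3}$ and $W=\{0,\dots,m\}\cap[\E A-t,\ \E B+t]$. Chebyshev's
inequality gives, as before,
\[
\Prob{R\in W}\ \ge\ \bq(I)-\frac{m}{2t^2}\ =\ \bq(I)-\tfrac12m^{-1/3}.
\]
Since $m+1\ge2\sqrt m\ge2m^{1/3}$, we also have
\[
\frac{|W|}{m+1}\ \le\ \frac{m\bp(I)+2t+1}{m+1}\ \le\ \bp(I)+\tfrac52m^{-1/3}.
\]
Subtracting the second bound from the first proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
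If $\bp\ne\bq$, then $\bq(x)>\bp(x)$ for some $x$, and $\{x\}$ is an interval.
For any interval with excess $\delta>0$ and any $m>27/\delta^3$, the right side
in Theorem~\ref{thm:window} is positive. The left side would be zero if $R$ were
uniform.
\end{proof}

\subsection{Sample size}

We use Hoeffding's inequality~\cite{hoeffding} in the following form. If
$\bar Z$ is the average of $n$ independent $\mathsf{Bernoulli}(\mu)$ variables
and $s>0$, then each of $\Prob{\bar Z\ge\mu+s}$ and $\Prob{\bar Z\le\mu-s}$ is
at most $e^{-2ns^2}$.

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Take $s=\delta/4$. If $\bp=\bq$, then $R$ is uniform, so each non-empty window
causes rejection with probability at most $e^{-n\delta^2/8}$. There are at most
$(m+1)^2$ such windows, which gives the first claim.

Now suppose $\bq(I)-\bp(I)\ge\delta$. Since $3m^{-1/3}\le\delta/2$,
Theorem~\ref{thm:window} gives a window $W$ with
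$\Prob{R\in W}\ge|W|/(m+1)+\delta/2$. The test can fail to reject only if the
fraction of ranks in $W$ falls more than $\delta/4$ below its mean. This has
probability at most $e^{-n\delta^2/8}$.
\end{proof}

\end{document}
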